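# Sharp Limits on Non-Diagonal Gains for Consensus of Homogeneous Linear Agents

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider identical diagonalizable linear agents with growth rate $a>0$, coupled through one gain matrix that must serve every network whose Laplacian gap is at least $\lambda$. Ong and Canyakmaz take this matrix to be diagonal in modal coordinates, and its norm must then exceed $a/\lambda$. We determine how far a full matrix can lower this threshold, measured by the spectral norm in the same coordinates. On undirected networks the norm is at least $a/(\pi\lambda)$, even if the gain varies with time. For constant gains and agents with real eigenvalues it is at least $a/(2\lambda)$. Both constants are optimal: agents of sufficiently large dimension approach them with constant gains, for any number of agents and under arbitrary switching. No saving is possible for a constant gain that must serve directed networks of every size. Diagonal gains are then optimal for fixed graphs in every unitarily invariant norm.

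**Keywords:** Consensus, Multi-agent system, Switching network, Fundamental limitation.

## 1 Introduction

Unstable agents in a multi-agent system (MAS) reach consensus only if their coupling is strong enough. The graph is seldom known exactly, so one seeks a gain that works whenever the second Laplacian eigenvalue exceeds a given level. Duan et al. (2007) design coupling matrices with an unbounded synchronization region. Tuna (2008) obtains a gain for fixed directed graphs from a Riccati equation. Valcher and Zorzan (2017) handle switching undirected graphs with a common quadratic Lyapunov function.

Ong and Canyakmaz (2022) give an exact threshold for one class of gains. A compensator of the type used by Scardovi and Sepulchre (2009), followed by a change to modal coordinates, reduces their MAS to
$$
\dot x_i=Sx_i+\Gamma\sum_{j=1}^m\alpha_{ij}(t)(x_j-x_i),\qquad i=1,\dots,m, \tag{1}
$$
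where $S$ is the diagonal matrix of agent eigenvalues. They choose $\Gamma$ to be diagonal as well. Let $a>0$ be the largest real part of an eigenvalue of $S$, and let $\lambda$ be the smallest real part of a nonzero Laplacian eigenvalue. Their Theorems 1 and 2 identify $a/\lambda$ as the critical gain of the leading mode, on a fixed graph and under switching among connected undirected graphs. The compensator accepts any matrix $\Gamma$, however. This leaves open whether $a/\lambda$ is a limit of the controller or only of the diagonal choice.

This work answers that question. The table gives the infimum of $\lambda\|\Gamma\|/a$ over all agent dimensions, all normal $S$ of the stated type, and all gains that serve the stated networks.

| Networks with gap at least $\lambda$ | Gain | $S$ with real eigenvalues | Any normal $S$ |
|---|---|---|---|
| Undirected, fixed or switching | constant | $1/2$ | $1/\pi$ |
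| Undirected, fixed or switching | time-varying | $1/\pi$ | $1/\pi$ |
| Directed, fixed, of every size | constant | $1$ | $1$ |

Thus the undirected threshold can be lowered by any factor less than $\pi$, and by no factor greater than $\pi$. The lower bounds hold for every agent in the class. The matching undirected examples use specially constructed agents of large dimension. All bounds concern one gain for a whole class of graphs, rather than a gain tuned to a known graph.

The lower bounds treat the Laplacian eigenvalue as a complex variable. Complex function theory is the classical tool for gain margin problems with a scalar transfer function (Tannenbaum, 1980; Khargonekar and Tannenbaum, 1985). Here the gain has arbitrary rank, and we use the subharmonicity theorem of Vesentini (1968).

It is known that non-normal perturbations can move eigenvalues cheaply. MacDonald (1995) shows that the distance from a rank-one $n\times n$ projection to the nilpotent matrices is $\frac12\sec\frac{\pi}{n+2}$. That problem corresponds to a single Laplacian eigenvalue and involves no switching. Our directed result is a majorization condition. Chen et al. (2014) obtain a different one for channel capacities in networked stabilization. We are not aware of earlier sharp bounds of the kind in the table.

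Section 2 collects the tools, and Section 3 introduces the matrices behind the examples. Section 4 proves the undirected lower bounds, and Section 5 shows that they are optimal. Section 6 treats directed graphs. A two-dimensional example and the conclusions follow in Sections 7 and 8. The lemmas are proved in the Appendix.

We write $M'$ for the transpose, $M^*$ for the conjugate transpose and $\mathrm{He}(M)=M+M^*$. The largest real part of an eigenvalue of $M$ is $s(M)$. The Euclidean norm and its induced norm are $\|\cdot\|$, and for a time-varying gain $\|\Gamma\|=\sup_t\|\Gamma(t)\|$. The vector of $m$ ones is $1_m$, and $\mathrm i=\sqrt{-1}$. The cyclic shift $\Sigma_m$ is given by $(\Sigma_mx)_j=x_{j-1}$, with indices modulo $m$.

## 2 Preliminaries

The weights $\alpha_{ij}$ in (1) are nonnegative and define the Laplacian $\mathcal L(t)$. For $\lambda>0$ and $m\ge2$, define two classes of Laplacians on $m$ nodes:

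- $\mathcal U^m_\lambda$: undirected graphs whose second smallest eigenvalue is at least $\lambda$;
- $\mathcal D^m_\lambda$: strongly connected directed graphs whose nonzero eigenvalues have real part at least $\lambda$.

A switching signal is a piecewise constant $\mathcal L(t)$ with finitely many switches on each bounded interval. No dwell time is imposed. Consensus means that $x_i-x_j\to0$ for all $i,j$ and all initial states. A time-varying gain is a bounded, piecewise continuous function of time that does not depend on the graph. Unless stated otherwise, we assume

**(A1)** $S$ is a normal $n\times n$ matrix and $a:=s(S)>0$.

This covers the diagonal form of any unstable diagonalizable agent, however its eigenvectors are scaled. It also covers the real modal form. Replacing $(\Gamma,\mathcal L)$ by $(\lambda\Gamma,\mathcal L/\lambda)$ leaves (1) unchanged, so all proofs take $\lambda=1$.

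The following facts are standard. See Pecora and Carroll (1998) and Tuna (2008) for (P1), and Ransford (1995) for the potential theory.

**(P1)** With a constant gain and a fixed graph in either class, (1) reaches consensus if and only if $s(S-\mu\Gamma)<0$ for each nonzero eigenvalue $\mu$ of $\mathcal L$.

**(P2)** If $F(z)$ is an analytic, invertible matrix function, the logarithms of its norm and spectral radius are continuous and subharmonic. In particular, so is $s(M(z))$ for any analytic $M$, as is seen by taking $F=e^M$.

**(P3)** (Phragmén–Lindelöf) Let $v$ be continuous on a closed sector of opening $\vartheta$ and subharmonic inside. Suppose $v\le c$ on the boundary and $v(z)\le C(1+|z|^p)$ with $0\le p<\pi/\vartheta$. Then $v\le c$ throughout.

**(P4)** Let $v$ be continuous on the strip $\mathbb S=\{x+\mathrm iy:0\le x\le\pi/2\}$ and subharmonic inside. Suppose $v(x+\mathrm iy)\le Ce^{|y|}$, and $v\le0$ on the right edge. Then, for $0<\phi<\pi/2$,
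$$
v(\phi)\le\int_{-\infty}^{\infty}\max\{v(\mathrm iy),0\}\,
\frac{\sin2\phi}{\pi(\cosh2y-\cos2\phi)}\,dy. \tag{2}
$$

The kernel in (2) is the Poisson kernel of the left edge. To obtain (P4), subtract from $v$ the Poisson integral and a small multiple of the positive harmonic function $\cos(\frac32(x-\frac\pi4))\cosh\frac32y$, and apply the maximum principle.

All our examples are certified by the following form of the usual common Lyapunov function argument. Piecewise smooth periodic functions are taken to be right-continuous, with finitely many pieces per period, each smooth up to its endpoints.

**Lemma 1.** *Let $S$ be real, and let $\Gamma(t)$ and $P(t)$ be real, periodic and piecewise smooth, possibly constant. Suppose $P$ is uniformly positive definite, $P(t)\preceq P(t^-)$ at every jump, and for some $\epsilon_0>0$*
$$
\mathrm{He}(P\Gamma)\succeq0,\qquad
\dot P+\mathrm{He}(P(S-\Gamma))\preceq-\epsilon_0I. \tag{3}
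$$
*Then (1) reaches consensus exponentially for every $m\ge2$ and every switching signal in $\mathcal U^m_1$.*

## 3 A Special Class of Gains

The examples come from one family of Toeplitz matrices. Hyperbolic kernels of this type are familiar from operator inequalities (Bhatia and Parthasarathy, 2000). Let $0<\delta\le1$ and $c=\delta/\pi$. For indices $-N\le j,k\le N$, put
$$
C_{jk}=\frac{c}{\cosh((j-k)\delta)},\qquad
K_{jk}=\frac{c}{\sinh((j-k)\delta)}\quad(j\ne k),\qquad K_{jj}=0,
$$
and
$$
\Gamma_0=C+K+cI,\qquad T=\mathrm{diag}\{e^{j\delta}\}.
$$
Thus $C$ is symmetric and $K$ is skew-symmetric. Conjugation by $T$ multiplies entry $(j,k)$ by $e^{(j-k)\delta}$. With $E\succeq0$ denoting the matrix of ones, this gives
$$
\mathrm{He}(TCT^{-1})=2cE,\quad
\mathrm{He}(TKT^{-1})=2c(E-I),\quad
\mathrm{He}(T\Gamma_0T^{-1})=4cE. \tag{4}
$$

The matrices $C$ and $K$ are finite sections of convolution operators on $\ell^2(\mathbb Z)$. Under the transform $\hat v(\theta)=\sum_jv_je^{\mathrm ij\theta}$, these operators multiply by $\chi(\theta)$ and $\mathrm i\psi(\theta)$, where
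$$
\chi(\theta)=c\sum_{j\in\mathbb Z}\frac{\cos j\theta}{\cosh j\delta},\qquad
\psi(\theta)=2c\sum_{j\ge1}\frac{\sin j\theta}{\sinh j\delta}.
$$

**Lemma 2.** *There are numbers $g_\delta$, independent of $N$, with $\|\Gamma_0\|\le g_\delta$ and $g_\delta\to1$ as $\delta\to0$. Moreover,*
$$
\chi(0)\ge1,\qquad \nu:=2\delta\,\frac{d\psi}{d\theta}(0)\ge\pi-2c.
$$

The factor 2 will come from the largest eigenvalue of $2C$. The factor $\pi$ will come from $\nu$, the speed at which the orthogonal flow $e^{2tK}$ carries a slowly varying vector along the coordinate $j\delta$. This motion increases the weight that $T$ gives to the vector at rate $\nu$. The next lemma expresses that fact in coordinates that move with the flow.

**Lemma 3.** *Let $0<\epsilon<1$ and $a_0=\pi-\epsilon$. There exist $n_0\ge2$, $\tau>0$ and smooth real $n_0\times n_0$ matrix functions $G(t)$ and $W(t)\succ0$ on $[0,\tau]$ such that*
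$$
\|G(t)\|\le1+\epsilon,\qquad \mathrm{He}(WG)\succeq0,\qquad
\dot W+2a_0W-\mathrm{He}(WG)\prec0, \tag{5}
$$
$$
[W(0)]_{11}\,[W(\tau)^{-1}]_{11}<1. \tag{6}
$$

Informally, a gain of norm close to 1 overcomes the growth rate $a_0$ in the first coordinate during one time interval. The other coordinates must start small, and they may end large.

## 4 Lower Bounds under Fixed Undirected Graphs

**Theorem 1.** *Suppose (A1) holds and, for some $m\ge2$, the MAS (1) reaches consensus on every fixed graph in $\mathcal U^m_\lambda$.*

*(i) Whether $\Gamma$ is constant or time-varying, $\|\Gamma\|\ge a/(\pi\lambda)$.*

*(ii) If $\Gamma$ is constant and $S$ has real eigenvalues, then $\|\Gamma\|\ge a/(2\lambda)$.*

**Proof:** Put $g=\|\Gamma\|$. For $\mu\ge1$, the complete graph with weights $\mu/m$ belongs to $\mathcal U^m_1$. On this graph each difference $x_i-x_j$ satisfies
$$
\dot e=(S-\mu\Gamma)e. \tag{7}
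$$
Hence all solutions of (7) tend to zero when $\mu\ge1$. We shall use the following identities on the right edge $z=\pi/2+\mathrm iy$ of $\mathbb S$:
$$
\sin z=\cosh y,\quad \cos z=-\mathrm i\sinh y,\quad
\Big|\cos^2\frac z2\Big|=\frac{\cosh y}{2},\quad
\mathrm{Re}\tan\frac z2=\frac1{\cosh y}. \tag{8}
$$
Throughout $\mathbb S$ we have $|\sin z|,|\cos z|\le\cosh y$ and $|\cos^2(z/2)|\ge\frac12\cosh y$.

(i) For $\mu\in\mathbb C$, let $\Psi_\mu(t)$ be the transition matrix of (7) from time $0$ to time $t>0$, and put
$$
u_t(\mu)=t^{-1}\log\|\Psi_\mu(t)\|.
$$
The matrix $\Psi_\mu(t)$ is entire in $\mu$, so $u_t$ is continuous and subharmonic by (P2). Normality gives $\mathrm{He}(S)\preceq2aI$ and $\|e^{St}\|=e^{at}$. Therefore
$$
u_t(0)=a,\qquad u_t(\mu)\le a+g|\mu|\quad(\mu\in\mathbb C),\qquad
\limsup_{t\to\infty}u_t(\mu)\le0\quad(\mu\ge1). \tag{9}
$$

Fix $0<\phi<\pi/2$ and define on $\mathbb S$
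$$
\mu_\phi(z)=\frac{1-\sin^2z/\sin^2\phi}{\cos^2(z/2)},\qquad
h_\phi(z)=\mathrm{Re}\left[\frac{2az}{\pi}
+2g\left(\frac{\sin z}{\sin^2\phi}-\tan\frac z2\right)\right].
$$
The first function is analytic, the second is harmonic, and both are $O(e^{|y|})$. On the right edge, (8) gives
$$
|\mu_\phi|=\frac{2\cosh y}{\sin^2\phi}-\frac2{\cosh y},\qquad
h_\phi=a+g|\mu_\phi|.
$$
Thus (P4) applies to $v_t=u_t\circ\mu_\phi-h_\phi$.

On the left edge, $h_\phi=0$ and
$$
\mu_\phi(\mathrm iy)=\frac{1+\sinh^2y/\sin^2\phi}{\cosh^2(y/2)}
\ge\frac{\cosh^2y}{\cosh^2(y/2)}\ge1.
$$
By (9), $\max\{v_t(\mathrm iy),0\}$ tends to zero for each $y$ and is $O(e^{|y|})$ uniformly in $t$. The kernel in (2) is $O(e^{-2|y|})$, so the integral tends to zero by dominated convergence.

Since $\mu_\phi(\phi)=0$, the left side of (2) equals $a-h_\phi(\phi)$ for all $t$. Hence
$$
a\le h_\phi(\phi)=\frac{2a\phi}{\pi}+2g\cot\phi. \tag{10}
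$$
Equivalently, $a(\pi/2-\phi)\le\pi g\cot\phi$. Letting $\phi\uparrow\pi/2$ after dividing by $\pi/2-\phi$ gives $a\le\pi g$.

(ii) Now $S$ is Hermitian. Put
$$
\mu(z)=1-\tan^2\frac z2=\frac{\cos z}{\cos^2(z/2)},\qquad
v(z)=s\big(\cos z\,(S-\mu(z)\Gamma)\big)-2g\,\mathrm{Re}\Big(\cos z\tan\frac z2\Big).
$$
By (P2), $v$ is continuous and subharmonic, and it is $O(e^{|y|})$.

On the left edge, $\cos z>0$ and $\mu(z)\in[1,2)$. The first term of $v$ is then negative and the second vanishes.

On the right edge, $(\cos z)S$ is skew-Hermitian. The first term is therefore at most
$$
g|\mu(z)\cos z|=\frac{2g\sinh^2y}{\cosh y}.
$$
By (8) and the identity $\cos z\tan(z/2)=\sin z-\tan(z/2)$, this equals the subtracted term.

So $v\le0$ on both edges, and (P4) gives $v(\phi)\le0$. Dividing by $\cos\phi$ yields
$$
s(S-\mu(\phi)\Gamma)\le2g\tan(\phi/2).
$$
As $\phi\uparrow\pi/2$ we have $\mu(\phi)\to0$, and hence $a\le2g$. $\square$

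**Remark 1.** Very large edge weights contribute little to these bounds. Suppose consensus is required only on graphs whose nonzero eigenvalues lie in $[\lambda,\kappa\lambda]$. Part (ii) is unchanged for $\kappa\ge2$. For part (i), write $\kappa=\cosh^2Y/\cosh^2(Y/2)$ with $Y>0$. Keep the bound $a+g\mu_\phi$ in (2) where $\mu_\phi>\kappa$, and take the same limits. The result is
$$
\frac{a}{\lambda\|\Gamma\|}\le\frac{\pi+2-2\tanh(Y/2)}{\tanh Y}=\pi+O(1/\kappa)
\qquad(\kappa\to\infty).
$$

**Remark 2.** Giving each agent its own gain $\Gamma_i$ does not help. Let the columns of $U$ be an orthonormal basis of $1_m^\perp$. On the complete graphs above, $(U'\otimes I)x$ satisfies (7) with $S$ replaced by $I\otimes S$ and $\Gamma$ by $(U'\otimes I)\,\mathrm{diag}\{\Gamma_i\}\,(U\otimes I)$. Both bounds therefore hold for $\max_i\|\Gamma_i\|$.

**Remark 3.** The proof of (10) also applies to non-diagonalizable agents and to any induced norm on $\mathbb C^n$. Let $\omega$ be the logarithmic norm of $S$. Then $u_t(0)\ge a$ and $u_t(\mu)\le\omega+g|\mu|$. Using $\omega$ in place of $a$ in $h_\phi$ gives $a\le2\omega\phi/\pi+2\lambda\|\Gamma\|\cot\phi$ for $0<\phi<\pi/2$.

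## 5 Approaching the Bounds under Switching among Undirected Graphs

Theorem 1 uses only fixed complete graphs. Its constants are nevertheless optimal even when consensus is required under arbitrary switching.

**Theorem 2.** *Let $a,\lambda,\varepsilon>0$. In each case below there exist a dimension $n$, a real normal $S$ with $s(S)=a$, and a real gain $\Gamma$, such that (1) reaches consensus exponentially for every $m\ge2$ and every switching signal in $\mathcal U^m_\lambda$.*

*(i) $S$ is diagonal, $\Gamma$ is constant, and $\|\Gamma\|\le(\frac12+\varepsilon)a/\lambda$.*

*(ii) $S$ is diagonal, $\Gamma$ is periodic, and $\|\Gamma\|\le(\frac1\pi+\varepsilon)a/\lambda$.*

*(iii) $\Gamma$ is constant and $\|\Gamma\|\le(\frac1\pi+\varepsilon)a/\lambda$.*

**Proof:** A change of time scale adjusts $s(S)$ without changing $\|\Gamma\|/s(S)$. It suffices to satisfy Lemma 1 with this ratio arbitrarily close to the stated constant.

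(i) Take $S=2C-cI$, $\Gamma=\Gamma_0$ and $P=T^2$. By (4),
$$
\mathrm{He}(P\Gamma)=4cTET\succeq0,\qquad
\mathrm{He}(P(S-\Gamma))=-2cT^2\prec0.
$$
The Rayleigh quotient of $S$ at $1_{2N+1}$ tends to $2\chi(0)-c\ge2-c$ as $N\to\infty$, while $\|\Gamma\|\le g_\delta$. Choose $\delta$ small and then $N$ large. An orthogonal change of coordinates makes $S$ diagonal.

(ii) Take $\epsilon,a_0,n_0,\tau,G,W$ from Lemma 3. That lemma contracts one coordinate at the expense of $n_0-1$ others. We shall contract those others in the same way, using further coordinates with slightly smaller growth rates, until stable coordinates are reached. The recursion resembles algorithmic cooling (Boykin et al., 2002).

*Constants.* By (6), after multiplying $W$ by a positive constant, there is $\beta>1$ with $[W(0)]_{11}<1$ and $[W(\tau)^{-1}]_{11}<1/\beta$. Take Schur complements for $W(0)$ and $W(\tau)^{-1}$. For every sufficiently large integer $q$, they give
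$$
W(0)\preceq\mathrm{diag}\{1,\beta^qI\},\qquad
W(\tau)\succeq\mathrm{diag}\{\beta,\beta^{-q}I\}. \tag{11}
$$
Fix such a $q$ with $q\log\beta>a_0\tau$. By (5) and compactness, there is $\eta>0$ such that, on $[0,\tau]$,
$$
\dot W+\mathrm{He}\big(W(\mathrm{diag}\{r,(r-\eta)I\}-G)\big)\prec0 \tag{12}
$$
for $r=a_0$. Since $W\succ0$, (12) then holds for all $r\le a_0$. Finally, choose an integer $D\ge1$ with $2(a_0-D\eta)\tau+\log\beta<0$.

*Coordinates.* Divide time into rounds $[j\tau,(j+1)\tau)$, labelled modulo $2q+1$. The coordinates of one agent are the vertices of a rooted tree of depth $D$. Each vertex $\xi$ has one special round $\sigma(\xi)$ and positive weights $p_\xi(j)$ satisfying
$$
p_\xi(j+1)=
\begin{cases}
\beta\,p_\xi(j),&j\ne\sigma(\xi),\\
\beta^{-2q}p_\xi(j),&j=\sigma(\xi).
\end{cases} \tag{13}
$$
The factors multiply to 1 over a period, so one weight determines all the others consistently.

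The root has special round $0$ and weight 1 in that round. A vertex $\xi$ of depth less than $D$ has one group of $n_0-1$ children for each round $j\ne\sigma(\xi)$. Each child $\zeta$ in that group has
$$
\sigma(\zeta)=j,\qquad p_\zeta(j)=\beta^qp_\xi(j). \tag{14}
$$
Call $\xi$, followed by this group, a *block of round $j$*. Let $R$ be the diagonal matrix with entry $a_0-k\eta$ at each vertex of depth $k$. Then $s(R)=a_0$.

The blocks of a round are disjoint. Indeed, a vertex appears as a child only in its special round, and as the first member of a block only in other rounds. The vertices in no block are the root in round $0$ and the leaves outside their special rounds.

*Gain and Lyapunov matrix.* In round $j$, define $\Gamma(t)$ and $P(t)$ block diagonally. On the block with first member $\xi$, set
$$
\Gamma(t)=G(t-j\tau),\qquad P(t)=p_\xi(j)\,W(t-j\tau).
$$
At a vertex $\xi$ in no block, set the gain to zero and the entry of $P(t)$ to
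$$
p_\xi(j)\left(\frac{p_\xi(j+1)}{p_\xi(j)}\right)^{(t-j\tau)/\tau}.
$$
Then $\|\Gamma\|\le1+\epsilon$ and $\mathrm{He}(P\Gamma)\succeq0$.

The matrix $\dot P+\mathrm{He}(P(R-\Gamma))$ is negative definite on each block by (12). At a vertex in no block, it equals the entry of $P$ multiplied by
$$
2a_0-\frac{2q\log\beta}{\tau}\quad\text{(root)},\qquad
2(a_0-D\eta)+\frac{\log\beta}{\tau}\quad\text{(leaf)}.
$$
Both numbers are negative. These strict inequalities hold up to the endpoints of each round, so (3) holds with $S=R$ and some $\epsilon_0>0$.

It remains to check the jumps. Let $\Delta_j=\mathrm{diag}\{p_\xi(j)\}$. On the block of round $j$ with first member $\xi$, (13) and (14) give
$$
\Delta_j=p_\xi(j)\,\mathrm{diag}\{1,\beta^qI\},\qquad
\Delta_{j+1}=p_\xi(j)\,\mathrm{diag}\{\beta,\beta^{-q}I\}.
$$
By (11), $P(j\tau)\preceq\Delta_j$ and $P((j+1)\tau^-)\succeq\Delta_{j+1}$ on the block. At the remaining vertices both relations are equalities. Hence $P(j\tau)\preceq\Delta_j\preceq P(j\tau^-)$ for every $j$.

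Lemma 1 now applies with $S=R$, and $\|\Gamma\|/s(R)\le(1+\epsilon)/(\pi-\epsilon)$. Taking $\epsilon$ small proves (ii).

(iii) We make the gain constant by adding a clock to the agent. This is a finite-dimensional version of the device of Howland (1974). The estimate has the form of the coupled Lyapunov inequalities for Markov jump systems (Costa et al., 2013).

Keep $R,\Gamma(t),P(t)$ from (ii). For a large integer $F$, put $h=\tau/F$ and $J=(2q+1)F$. For $l$ modulo $J$, let $\Gamma_l=\Gamma(lh)$ and $P_l=P(lh)$. Define
$$
\bar S=I_J\otimes R+h^{-1}(\Sigma_J-I_J)\otimes I,\qquad
\bar\Gamma=\mathrm{diag}\{\Gamma_l\},\qquad \bar P=\mathrm{diag}\{P_l\}.
$$
The matrix $\bar S$ is real and normal. Its eigenvalues are $r+h^{-1}(e^{2\pi\mathrm ik/J}-1)$, where $r$ is a diagonal entry of $R$. Thus $s(\bar S)=a_0$. Also $\|\bar\Gamma\|\le1+\epsilon$ and $\mathrm{He}(\bar P\bar\Gamma)\succeq0$.

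For a real vector $y$ with blocks $y_l$, the inequality $2y_l'P_ly_{l-1}\le y_l'P_ly_l+y_{l-1}'P_ly_{l-1}$ gives
$$
y'\,\mathrm{He}(\bar P(\bar S-\bar\Gamma))\,y
\le\sum_l y_l'\left[\frac{P_{l+1}-P_l}{h}+\mathrm{He}(P_l(R-\Gamma_l))\right]y_l. \tag{15}
$$
All jumps of $P$ occur at grid points and are downward. Therefore, uniformly in $l$,
$$
P_{l+1}\preceq P((l+1)h^-)=P_l+h\dot P(lh)+O(h^2),
$$
where $\dot P$ is the right derivative. By (3), each bracket in (15) is at most $-(\epsilon_0-O(h))I$. For large $F$, Lemma 1 applies to the constant matrices $\bar S,\bar\Gamma,\bar P$. $\square$

**Remark 4.** By Theorem 1(ii), the agent in (iii) must have non-real eigenvalues once $\frac1\pi+\varepsilon<\frac12$. Its oscillatory modes take the place of time variation in the gain. The dimension produced by the proof is very large, and we have not tried to minimize it.

## 6 Optimality of Diagonal Gains under Directed Graphs

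Let $s_k(M)$ be the sum of the $k$ largest real parts of the eigenvalues of $M$, counted with multiplicity. The next result does not need (A1).

**Theorem 3.** *Let $S$ and $\Gamma$ be constant $n\times n$ matrices. Suppose (1) reaches consensus on every fixed graph in $\mathcal D^m_\lambda$, for every $m\ge2$. Then*
$$
\lambda\,s_k(\Gamma)>s_k(S),\qquad k=1,\dots,n.
$$

**Proof:** Given $y\ge0$, choose $m\ge3$ with $y\tan(\pi/m)<1$, and let
$$
\mathcal L=\frac{y}{\sin(2\pi/m)}(I-\Sigma_m)
+\Big(1-y\tan\frac\pi m\Big)\Big(I-\frac1m1_m1_m'\Big).
$$
This circulant Laplacian is strongly connected. Its nonzero eigenvalues have real part at least 1 and include $1\pm\mathrm iy$. By (P1), the function $u(\mu)=s_k(S-\mu\Gamma)$ is negative on the whole line $\mathrm{Re}\,\mu=1$.

The number $s_k(M)$ is the logarithm of the spectral radius of the $k$-th exterior power of $e^M$. So $u$ is continuous and subharmonic by (P2). It is $O(1+|\mu|)$, and $u(-r)/r\to s_k(\Gamma)$ as $r\to+\infty$. For $\epsilon\ge0$, put
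$$
v_\epsilon(\mu)=u(\mu)-(s_k(\Gamma)+\epsilon)(1-\mathrm{Re}\,\mu),\qquad \mathrm{Re}\,\mu\le1.
$$
If $\epsilon>0$, then $v_\epsilon$ is bounded above on the boundary line and on the ray $(-\infty,1]$. This ray divides the half-plane into two quadrants, and (P3) with $p=1$ bounds $v_\epsilon$ above in each. Applying (P3) to the half-plane with $p=0$ now gives $v_\epsilon\le0$.

Hence $v_0\le0$. Since $v_0$ is negative on the boundary, the strong maximum principle gives $v_0(0)=s_k(S)-s_k(\Gamma)<0$. $\square$

**Corollary 1.** *Let $S=\mathrm{diag}\{\lambda_S^1,\dots,\lambda_S^n\}$ and*
$$
\Gamma_\star=\lambda^{-1}\mathrm{diag}\{\max(\mathrm{Re}\,\lambda_S^j,0)\}.
$$
*In every unitarily invariant norm, the infimum of the norms of the gains satisfying the hypothesis of Theorem 3 is the norm of $\Gamma_\star$.*

**Proof:** By Weyl's inequality, the sum of the $k$ largest singular values of $\Gamma$ is at least $s_l(\Gamma)$ for each $l\le k$. By Theorem 3, it is therefore at least the corresponding sum for $\Gamma_\star$. Ky Fan's dominance theorem extends this comparison to all unitarily invariant norms; see Bhatia (1997) for both results. Conversely, $\Gamma_\star+\epsilon I$ satisfies the criterion in (P1) on all these graphs for every $\epsilon>0$. $\square$

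Constant signals are switching signals, so Theorem 3 is also necessary under directed switching. We do not claim that gains near $\Gamma_\star$ suffice in that setting.

**Remark 5.** For undirected graphs there is no dimension-free bound in terms of the spectral radius of $\Gamma$, which is why Theorem 1 uses its norm. Let $S=1_n1_n'-\epsilon I$. Let $\Gamma$ be upper triangular, with 1 on the diagonal and 2 everywhere above it. Then (3) holds with $P=I$, although $s(S)=n-\epsilon$ and every eigenvalue of $\Gamma$ equals 1.

## 7 Numerical Example

A saving already occurs for $n=2$. Let $\lambda=1$ and
$$
S=\begin{bmatrix}1.25&0\\0&0.25\end{bmatrix},\qquad
\Gamma=\begin{bmatrix}0.8&-0.6\\0.6&0.8\end{bmatrix},\qquad
P=\begin{bmatrix}5&4\\4&5\end{bmatrix}.
$$
A diagonal gain needs norm greater than $1.25$, whereas this $\Gamma$ is a rotation and has norm 1. Direct calculation gives
$$
\mathrm{He}(P\Gamma)=\begin{bmatrix}12.8&6.4\\6.4&3.2\end{bmatrix}\succeq0,\qquad
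\mathrm{He}(P(S-\Gamma))=-\begin{bmatrix}0.3&0.4\\0.4&0.7\end{bmatrix}\prec0.
$$
By Lemma 1, any number of these agents reach consensus under arbitrary switching in $\mathcal U^m_1$.

Since $s(\Gamma)=0.8<1.25$, Theorem 3 predicts failure on some directed graph with gap at least 1. The directed four-cycle with unit weights is such a graph. Its nonzero eigenvalues are $1\pm\mathrm i$ and $2$. The eigenvalues of $S-\mu\Gamma$ are
$$
0.75-0.8\mu\pm\sqrt{0.25-0.36\mu^2},
$$
and at $\mu=1+\mathrm i$ one of them has real part approximately $0.66$.

## 8 Conclusions

For diagonalizable agents, with the gain measured in modal coordinates and only a lower bound on the Laplacian gap known, the diagonal design is within a universal factor of optimal. On undirected networks the best such factor is $\pi$. It is 2 for constant gains and real eigenvalues. Arbitrary switching changes neither number. For constant gains on fixed directed networks of unrestricted size, the diagonal design is optimal. The best undirected factor for a prescribed agent dimension is not determined here.

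## Appendix

**Proof of Lemma 1:** Let $U$ be as in Remark 2. Put $e=(U'\otimes I)x$ and $\tilde{\mathcal L}=U'\mathcal LU\succeq I$. Since $\mathcal L1_m=0$,
$$
\dot e=(I\otimes S-\tilde{\mathcal L}\otimes\Gamma)e.
$$
Between jumps, $V=e'(I\otimes P)e$ satisfies
$$
\dot V=e'\Big[I\otimes\big(\dot P+\mathrm{He}(P(S-\Gamma))\big)
-(\tilde{\mathcal L}-I)\otimes\mathrm{He}(P\Gamma)\Big]e\le-\epsilon_0\|e\|^2.
$$
At jumps $V$ does not increase. As $P$ is bounded and uniformly positive definite, $e$ decays exponentially. $\square$

**Proof of Lemma 2:** The Fourier transforms of $1/\cosh x$ and $x/\sinh x$ are $\pi\,\mathrm{sech}(\pi\omega/2)$ and $\frac{\pi^2}{2}\mathrm{sech}^2(\pi\omega/2)$. With $b_k=\pi(\theta+2\pi k)/(2\delta)$, Poisson summation gives
$$
\chi(\theta)=\sum_{k\in\mathbb Z}\mathrm{sech}\,b_k,\qquad
2\delta\frac{d\psi}{d\theta}=\pi\sum_{k\in\mathbb Z}\mathrm{sech}^2b_k-2c.
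$$
Setting $\theta=0$ proves the bounds on $\chi(0)$ and $\nu$.

For $|\theta|\le\pi$, the terms with $k\ne0$ sum to $O(e^{-\pi^2/(2\delta)})$. Integrate the second identity from $\psi(0)=0$. Uniformly on $[-\pi,\pi]$ as $\delta\to0$,
$$
\chi(\theta)=\mathrm{sech}\,b_0+o(1),\qquad
\psi(\theta)=\tanh b_0-\theta/\pi+o(1).
$$
The numbers $\theta$ and $\tanh b_0$ have the same sign. Concavity of $\tanh$ on $[0,\infty)$, with $\tanh(\pi^2/(2\delta))\ge\frac12$, gives $|\theta|/\pi\le2|\tanh b_0|$. Thus $|\psi|\le|\tanh b_0|+o(1)$, and $\chi^2+\psi^2\le1+o(1)$.

A finite section has norm at most that of the full convolution operator. So we may take $g_\delta=c+\max_\theta|\chi+\mathrm i\psi|$. $\square$

**Proof of Lemma 3:** By Lemma 2, we can choose $0<\rho<1/5$ and $\delta$ so small that
$$
(1+4\rho)^2g_\delta\le1+\epsilon,\qquad \nu-2\rho\ge a_0. \tag{16}
$$

*Step 1: a moving vector.* First work on $\ell^2(\mathbb Z)$, and write $K_\infty$ for the full convolution operator. Let $X$ multiply coordinate $j$ by $j\delta$, and let $V$ be the operator with multiplier $2\delta\,d\psi/d\theta$. On transforms, $X$ acts as $-\mathrm i\delta\,d/d\theta$. For finitely supported $v$, the product rule gives
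$$
(X-\nu\tau)e^{2\tau K_\infty}v=e^{2\tau K_\infty}\big(Xv+\tau(V-\nu)v\big). \tag{17}
$$
Let $v$ be the normalized indicator of a long interval of indices. Then $|\hat v|^2$ is a Fejér kernel, and the multiplier of $V$ is continuous with value $\nu$ at zero. So the interval can be chosen to make $\|(V-\nu)v\|\le\rho^2$.

With $v$ fixed, choose $\tau$ so large that
$$
\|Xv\|\le\rho^2\tau,\qquad 2\|Tv\|e^{-\rho\tau}<1. \tag{18}
$$
Here $\|Tv\|$ is the same for all $N$ large enough to contain the support of $v$.

Since $e^{2\tau K_\infty}$ is an isometry, the vector in (17) has norm at most $2\rho^2\tau$. Let $\Pi$ project onto the coordinates with $j\delta\ge(\nu-\rho)\tau$. On all other coordinates $|j\delta-\nu\tau|\ge\rho\tau$, so
$$
\|(I-\Pi)e^{2\tau K_\infty}v\|\le2\rho.
$$
The finite sections $K$ are uniformly bounded and converge strongly to $K_\infty$. Their exponentials therefore converge strongly too. Fix $N\ge1$ so large that the index range contains the support of $v$ and the unit vector $w=e^{2\tau K}v$ satisfies $\|(I-\Pi)w\|\le3\rho$. From now on all matrices have size $n_0=2N+1$.

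*Step 2: removing the tail.* Put $f=\Pi w/\|\Pi w\|^2$. Then $f'w=1$, and
$$
\|f-w\|^2=\|f\|^2-1\le\frac{9\rho^2}{1-9\rho^2}\le16\rho^2.
$$
In particular $\|f\|\le2$. Since $f=\Pi f$,
$$
\|T^{-1}f\|\le2e^{-(\nu-\rho)\tau}. \tag{19}
$$
Let $u=e^{-2\tau K}f$, so that $(u-v)'v=0$ and $\|u-v\|\le4\rho$. The matrix $B=I+v(u-v)'$ has inverse $I-v(u-v)'$ and satisfies
$$
Bv=v,\qquad B'v=u,\qquad \|B\|,\|B^{-1}\|\le1+4\rho.
$$

*Step 3: the matrices.* Define
$$
G(t)=Be^{-2tK}\Gamma_0e^{2tK}B^{-1},\qquad
Z(t)=e^{-a_0t}Te^{2tK}B^{-1},\qquad W=Z'Z.
$$
By (16), $\|G(t)\|\le1+\epsilon$. Also $ZG=T\Gamma_0T^{-1}Z$ and $\dot Z=(2TKT^{-1}-a_0I)Z$. Hence (4) gives
$$
\mathrm{He}(WG)=4cZ'EZ\succeq0,\qquad
\dot W+2a_0W=4cZ'(E-I)Z.
$$
The second matrix minus the first is $-4cW\prec0$, which proves (5).

Finally, $v'W(0)v=\|Tv\|^2$. By (16) and (19),
$$
v'W(\tau)^{-1}v=\|e^{a_0\tau}T^{-1}e^{2\tau K}B'v\|^2
=e^{2a_0\tau}\|T^{-1}f\|^2\le4e^{-2\rho\tau}.
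$$
The product of these two numbers is less than 1 by (18). An orthogonal change of coordinates taking $v$ to the first basis vector preserves (5) and gives (6). $\square$
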